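# Testing for high-dimensional white noise after time series principal component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Yao and Zhou recommend applying their maximum cross-correlation test for white noise to data transformed by time series principal component analysis. We derive the asymptotic null distribution of the resulting statistic. The noise is Gaussian with an arbitrary nonsingular covariance matrix, the transformation is the unthresholded sample version with a fixed number $m$ of lags, and the dimension $p$ diverges with the sample size $n$. If $p=o(n)$, the statistic asymptotically exceeds the usual threshold $(4\log p)^{1/2}$ by the factor $1+m^{-1/2}$. If $p(\log p)^2=o(n)$, it has a Gumbel limit with a nonstandard centring. The size of the bootstrap test tends to one when its nonrandom bandwidth $b_n$ satisfies $b_np(\log n)^2=o(n)$. We give two corrections that attain the nominal level when $p(\log p)^2=o(n)$, the second requiring $m\ge2$. Against a single Gaussian moving average component, their detection boundary is of order $(p/n)^{1/2}$.

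## 1. Introduction

Testing for white noise is a basic step in modelling multiple time series. When the dimension is high, two kinds of omnibus statistics are in use: (i) sums of squared sample autocovariances, and (ii) maxima of absolute sample correlations. For the former, see Li et al. (2019) and Chang et al. (2026). The latter were proposed for this problem by Chang, Yao & Zhou (2017), with critical values obtained by bootstrap. Tsay (2020) studied a rank version, and Feng et al. (2022) established a Gumbel limit for the original statistic $T_n$.

A maximum of correlations depends on the coordinates in which the series is recorded. Remark 1 of Chang, Yao & Zhou (2017) therefore advises replacing $\varepsilon_t$ by $Q\varepsilon_t$, where $Q$ is obtained from the time series principal component analysis of Chang, Guo & Yao (2018). The resulting statistic is denoted by $T_n^*$. The advice is repeated in Chang et al. (2024) and is implemented as an option in the R package HDTSA. Gao & Tsay (2022) use a related construction to determine the number of factors. The justification given for $T_n^*$ is that a time-invariant linear map preserves white noise. However, $Q$ is computed from the same autocovariances that are then tested. Under the null hypothesis the population matrix in the eigenanalysis is the identity, so the estimated eigenvectors are determined entirely by sampling error. The existing null theory concerns fixed coordinates, while the consistency theory for $Q$ requires gaps between eigenvalues. To our knowledge, the null distribution of $T_n^*$ has not been studied.

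In this paper we determine it for Gaussian white noise and the unthresholded sample transformation based on $m$ lags. As far as the maximum is concerned, the transformed correlations behave as independent normal variables whose variances follow a Marchenko–Pastur law. The maximum selects the largest variances. If $p\to\infty$ and $p=o(n)$, it is inflated by the factor $1+m^{-1/2}$, which is about 1.45 for the customary choice $m=5$. Critical values that ignore the estimation of $Q$ then give a test whose size tends to one. Under slightly stronger restrictions on $p$, we obtain the Gumbel limit, prove the failure of the bootstrap, and give two valid tests. We also show, in a one-component model, that the transformation can cause a large loss of power.

The main difficulty is to allow $p$ to be almost as large as $n$. The eigenvalues involved are closely spaced, which limits perturbation arguments. Normal approximation in total variation fails at $p\asymp n^{1/2}$ even for a $p\times p$ block of a Haar orthogonal matrix (Jiang, 2006). We instead integrate by parts along perturbations of the data that leave the matrix in the eigenanalysis exactly unchanged, so its eigenvectors are never differentiated. This gives a recursion of Schwinger–Dyson type, which we close by a contraction argument like that of Guionnet & Maurel-Segala (2006). The resulting bound is of the kind known as eigenstate thermalization; see Cipolloni et al. (2021, 2023) for matrices with independent entries and deterministic observables, and Erdős & McKenna (2022) for extreme values in Gaussian ensembles. The last step uses the smooth maximum and interpolation of Chernozhukov et al. (2013), with a Stein kernel as in Fang & Koike (2021).

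We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|\cdot|_\infty$ for the largest absolute entry, $1(\cdot)$ for the indicator function, and $e_1,e_2,\ldots$ for coordinate vectors. For a random variable $\xi$, let $\|\xi\|_q=(E|\xi|^q)^{1/q}$.

## 2. Methodology

### 2.1. The transformed statistic

Let $\varepsilon_1,\ldots,\varepsilon_n$ be observations from a $p$-dimensional stationary series with mean zero. As in Chang, Yao & Zhou (2017), we use the uncentred autocovariances $\widehat\Sigma(k)=n^{-1}\sum_{t=1}^{n-k}\varepsilon_{t+k}\varepsilon_t^T$. For a prescribed integer $m\ge1$, put
$$
A_k=\widehat\Sigma(0)^{-1/2}\widehat\Sigma(k)\widehat\Sigma(0)^{-1/2},\qquad M=\frac np\sum_{k=1}^mA_kA_k^T .
$$
Let $m\sigma_1^2\ge\cdots\ge m\sigma_p^2$ be the eigenvalues of $M$, and let $U=(u_1,\ldots,u_p)$ consist of orthonormal eigenvectors, chosen as a measurable function of $M$. Time series principal component analysis diagonalizes $I+\sum_{k\le m}A_kA_k^T$, which has the same eigenvectors. Up to a permutation of components, it returns
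$$
\varepsilon_t^*=U^T\widehat\Sigma(0)^{-1/2}\varepsilon_t .
$$
This series has sample covariance matrix $I$. Its maximum cross-correlation statistic over $K$ lags is therefore
$$
T_n^*=\max_{1\le k\le K}\max_{1\le i,j\le p}|B_{kij}|,\qquad B_{kij}=n^{1/2}u_i^TA_ku_j .
$$

If the data have a joint density and $n\ge(m+2)p$, the eigenvalues of $M$ are positive and distinct almost surely. Indeed, the determinant and discriminant of $M$ are rational functions of the data. They do not vanish identically, as is seen by supporting the components on pairs of adjacent times, with different pairs more than $m$ apart. It follows that $T_n^*$ and the $\sigma_i$ are invariant under nonsingular linear transformations of $\varepsilon_t$.

The bootstrap is defined as follows. Let $\tilde n=n-K$, and let $\Theta$ be the $\tilde n\times\tilde n$ matrix with entries $\mathcal K\{(s-t)/b_n\}$, for a kernel $\mathcal K$ and a bandwidth $b_n$. Draw $(\eta_1,\ldots,\eta_{\tilde n})^T\sim N(0,\Theta)$ independently of the data, and put
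$$
G_{kij}=\tilde n^{-1/2}\sum_{t=1}^{\tilde n}\eta_t\,\varepsilon^*_{i,t+k}\varepsilon^*_{j,t}.
$$
The test rejects if $T_n^*>\widehat{\rm cv}_\alpha$, where $\widehat{\rm cv}_\alpha$ is the conditional $(1-\alpha)$-quantile of $|G|_\infty$ and $\alpha\in(0,1)$ is fixed.

The effect of estimating $U$ is visible in the identity
$$
\frac1{mp}\sum_{k=1}^m\sum_{j=1}^pB_{kij}^2=\sigma_i^2 . \tag{1}
$$
The $\sigma_i$ do not concentrate near one under the null hypothesis, so the transformation moves sample correlation into the leading rows. Proposition 1 shows that this is its only effect on the maximum. Put $\sigma_{ki}=\sigma_i$ for $k\le m$ and $\sigma_{ki}=1$ for $k>m$. Let $\zeta_{kij}$ be independent $N(0,1)$ variables, independent of the data.

**Proposition 1.** *Let Conditions 1 and 2 in Section 3 hold, and let $\omega_{ki}\in[0,4]$ be measurable functions of $M$. Define*
$$
T=\max_{k\le K;\,i,j\le p}\omega_{ki}|B_{kij}|,\qquad V=\max_{k\le K;\,i,j\le p}\omega_{ki}\sigma_{ki}|\zeta_{kij}| .
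$$
*There is a constant $C$, depending only on $K$ and $m$, such that with $d_n=C\{(p\log p/n)^{1/2}+p^{-1/8}\}$,*
$$
{\rm pr}(V>x+d_n)-o(1)\le{\rm pr}(T>x)\le{\rm pr}(V>x-d_n)+o(1)
$$
*uniformly in $x$.*

### 2.2. Corrected tests

The first correction keeps $T_n^*$ and changes its critical value. Put
$$
\kappa=1+m^{-1/2},\qquad \Lambda=\frac{\min(K,m)\,m^{3/4}\kappa}{8\pi},
$$
and reject when $T_n^*$ exceeds
$$
{\rm cv}^*_\alpha=\kappa\big[4\log p-4\log\log p+2\log\Lambda-2\log\log\{1/(1-\alpha)\}\big]^{1/2}.
$$

The second correction divides each row by its root mean square in (1). With $\Phi$ denoting the standard normal distribution function, it rejects when
$$
\widetilde T_n=\max_{k\le K;\,i,j\le p}\frac{|B_{kij}|}{\sigma_{ki}}\quad\text{exceeds}\quad\widetilde{\rm cv}_\alpha=\Phi^{-1}\bigg\{\frac{1+(1-\alpha)^{1/(Kp^2)}}2\bigg\}.
$$
Neither test requires resampling.

## 3. Theoretical properties

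We use the following conditions.

*Condition 1.* The vectors $\varepsilon_t$ are independent $N(0,\Sigma)$, where $\Sigma$ is positive definite.

*Condition 2.* The integers $K$ and $m$ are fixed, $p\to\infty$, and $p\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $K$ and $m$.

*Condition 3.* The kernel is fixed and bounded, with $\mathcal K(0)=1$ and $\mathcal K(x)=O(|x|^{-\iota})$ as $|x|\to\infty$ for some $\iota>1$. The matrix $\Theta$ is positive semidefinite. The bandwidth $b_n\ge1$ is nonrandom, and $b_np(\log n)^2=o(n)$.

Condition 1 places no restriction on the eigenvalues or the sparsity of $\Sigma$. Gaussian noise belongs to the white noise null hypothesis, so failure under Condition 1 is enough to invalidate a test of that hypothesis. Condition 2 allows $p$ to diverge arbitrarily slowly. Condition 3 is needed only for the bootstrap, and covers the quadratic spectral, Parzen and Bartlett kernels.

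Our main result describes the null distribution of $T_n^*$.

**Theorem 1.** *Let Conditions 1 and 2 hold.*

(i) *For a constant $C$ depending only on $K$ and $m$,*
$$
\big|(4\log p)^{-1/2}\,T_n^*-\kappa\big|\le C(p/n)^{1/2}+o_p(1).
$$

(ii) *If $p(\log p)^2=o(n)$, then for every real $x$,*
$$
{\rm pr}\{(T_n^*/\kappa)^2-4\log p+4\log\log p\le x\}\to\exp(-\Lambda e^{-x/2}).
$$

For comparison, the limit theorem of Feng et al. (2022) centres $T_n^2$ at $4\log p-\log\log p+O(1)$. The factor $\kappa^2$ is the upper edge of the Marchenko–Pastur law. The coefficient of $\log\log p$ changes because the density of that law vanishes like a square root at the edge.

**Theorem 2.** *Let Conditions 1 and 2 hold. Then ${\rm pr}(T_n^*>c_n)\to1$ for any critical values, possibly random, with $c_n\le\{1+o_p(1)\}(4\log p)^{1/2}$. If Condition 3 also holds, then*
$$
{\rm pr}(T_n^*>\widehat{\rm cv}_\alpha)\to1 .
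$$

The first assertion covers every calibration by the maximum of $Kp^2$ standard normal variables, whatever their correlations.

**Theorem 3.** *Let Conditions 1 and 2 hold, and let $p(\log p)^2=o(n)$. Then ${\rm pr}(T_n^*>{\rm cv}^*_\alpha)\to\alpha$. If $m\ge2$, then also ${\rm pr}(\widetilde T_n>\widetilde{\rm cv}_\alpha)\to\alpha$.*

*Remark 1.* The inflation is not peculiar to Gaussian noise. Let $p$ be fixed, and let the $\varepsilon_t$ be independent and identically distributed with mean zero and a finite nonsingular covariance matrix. By the central limit theorem, the matrices $n^{1/2}A_k$ converge jointly to matrices of independent $N(0,1)$ entries. The limit of $M$ has distinct eigenvalues almost surely, so $T_n^*$ has the same limit law as under Condition 1. Theorem 1 allows $n$ to be arbitrarily large relative to $p$. Its conclusions therefore hold for all such noise if $n\to\infty$ first and $p\to\infty$ afterwards.

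To compare power at the correct level, consider the model
$$
\varepsilon_t=Az_t . \tag{2}
$$
Here $A$ is any nonsingular matrix, and the components of $z_t$ are independent stationary Gaussian series with mean zero and unit variance. The first is a moving average of order one with lag-one autocorrelation $\varrho_n\in(0,1/4]$. The others are white noise.

**Theorem 4.** *Let model (2) and Condition 2 hold.*

(i) *If $n\varrho_n^2/p\to0$, then for every test invariant under nonsingular linear transformations of $\varepsilon_t$, the difference between its power and its size under Condition 1 tends to zero. This includes both tests in Section 2.2.*

(ii) *If $n\varrho_n^2/p\to\infty$, the powers of both tests in Section 2.2 tend to one.*

The scale $(p/n)^{1/2}$ is familiar from the phase transition in Li et al. (2017), and the proof of (i) is a standard second-moment argument; compare Onatski et al. (2013). Theorem 4 identifies what the transformation gains and loses. If $A$ is orthogonal and its first column has equal entries, every lag-one correlation of $\varepsilon_t$ is only $\varrho_n/p$, yet the corrected tests detect $\varrho_n\gg(p/n)^{1/2}$. If $A=I$, the untransformed test detects $\varrho_n=c(\log p/n)^{1/2}$ for $c>2$ (Feng et al., 2022, Section 2.2), whereas no calibration of $T_n^*$ has nontrivial power there.

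## 4. Relation to the numerical evidence

We have not run simulations. In Table 1 of Chang, Yao & Zhou (2017), the empirical size of $T_n^*$ exceeds that of $T_n$ in all 60 settings, which agrees in direction with Theorem 2. However, it lies between 2.8% and 8.6%, far from the limiting value. Those experiments have $n=300$, for which the bootstrap is conservative when $p$ is large, and the paper does not state the tuning of the transformation. Our results do not determine how much of the difference is due to each of these features.

The theorems do not cover thresholded autocovariances, regularized estimators of $\Sigma$, mean correction or data-driven bandwidths. The exact inflation factor when $p/n$ has a positive limit remains open, as does the extension to non-Gaussian noise with $p$ growing quickly.

## Appendix

### A.1. Technical lemmas

Conditions 1 and 2 are assumed until Section A.6. Put $\delta=(p/n)^{1/2}$, $L=\max(K,m)$ and $\tau(\cdot)=p^{-1}{\rm tr}(\cdot)$. The generic constant $C$ depends only on $K$ and $m$, and also on the kernel in Section A.4. The constant $c_0$ is reduced finitely many times.

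Let $X$ be the $n\times p$ matrix with rows $\varepsilon_t^T$, and let $H=X(X^TX)^{-1/2}$. Define $n\times n$ shifts by $S_le_t=e_{t+l}$, where $e_t=0$ for $t\notin\{1,\ldots,n\}$. Then
$$
S_l^T=S_{-l},\qquad A_k=H^TS_kH,\qquad \varepsilon_t^*=n^{1/2}U^TH^Te_t .
$$
The law of $X$ is invariant under left multiplication by orthogonal matrices. Hence $H$ is uniform on $\mathcal V=\{H:H^TH=I\}$ for every $\Sigma$, and we may take $\Sigma=I$.

An $n\times n$ matrix $R$ has *degree* $d$ if $R_{st}=0$ unless $s-t=d$. For nonrandom $R$ of degree $d$ with $\|R\|\le1$, call
$$
g_R=\delta^{-1}\{H^TRH-n^{-1}{\rm tr}(R)I\}
$$
a *letter* of degree $d$. Write $g_k=g_{S_k}$, so that $M=\sum_{k\le m}g_kg_k^T$ and $B_{kij}=p^{1/2}u_i^Tg_ku_j$. We also count $M$ as a letter, of degree zero.

A *word* $w$ is a formal product of $|w|$ letters, and its degree is the sum of their degrees. The empty word is $I$. Transposition changes the sign of the degree. Finally, put $v_t=\delta^{-1}H^Te_t$.

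**Lemma A1.** *There is a constant $C_0\ge1$ such that ${\rm pr}(\|g_R\|>C_0)\le Ce^{-p}$ and ${\rm pr}(|v_t|>C_0)\le Ce^{-p}$ for every $R$ and $t$.*

*Proof.* For a standard normal vector $\xi$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$
{\rm pr}(|\xi^TF\xi-{\rm tr}F|>s)\le2\exp[-c\min\{s^2/{\rm tr}(F^TF),\,s/\|F\|\}],
$$
with an absolute constant $c>0$. Apply it to $y^TX^TRXy'$, with $y$ and $y'$ in a $1/4$-net of the unit sphere of size at most $9^p$. This gives $\|X^TRX-{\rm tr}(R)I\|\le Cn\delta$ with probability at least $1-2e^{-p}$. Using this for both $R$ and $I$ proves the first bound. When $X^TX\ge(n/2)I$ we have $|v_t|^2\le2|\varepsilon_t|^2/p$, and the second bound follows from the chi-squared tail. ∎

A *cutoff covering* a finite set $\mathcal F$ of letters $g_R$ and vectors $v_t$ is a function $\chi=\phi(\max_{g\in\mathcal F}\|g\|)$. Here $\phi$ equals one on $[0,C_0]$, vanishes on $[2C_0,\infty)$ and is linear in between. The set $\mathcal F$ always includes the $g_R$ for which $R$ is a product of at most three shifts $S_l$ with $|l|\le L$. On $\{\chi>0\}$, the members of $\mathcal F$ and the matrix $M$ have norm at most $C_1=4mC_0^2$.

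By a *field* we mean a smooth map $H\mapsto Z(H)\in\mathbb R^{n\times p}$, defined on an open subset of $\mathbb R^{n\times p}$, with $H^TZ(H)=0$ identically. We write ${\rm div}\,Z$ for its Euclidean divergence and $\partial_Z$ for differentiation along $Z$.

**Lemma A2.** *If $F$ is Lipschitz on $\mathcal V$, with support inside the domain of the field $Z$, then*
$$
E(F\,{\rm div}\,Z+\partial_ZF)=0 .
$$
*If $\partial_ZM=0$, this identity holds conditionally on $M$.*

*Proof.* The flow of $Z$ preserves $H^TH$. In polar coordinates, Lebesgue measure is the product of the uniform measure on $\mathcal V$ and a measure for $H^TH$. On $\mathcal V$, the Euclidean divergence therefore equals the divergence for the uniform measure, and the divergence theorem gives the identity. For the second assertion, replace $F$ by $F\varphi(M)$ with an arbitrary smooth $\varphi$. ∎

Below, $F$ and $Z$ contain parameters on which the integrand depends continuously. The conditional identity then holds simultaneously for all parameter values. We may thus substitute functions of $M$, such as $u_i$, for the parameters without differentiating them.

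We now construct the fields. Unless stated otherwise, $l$ and $l'$ range over $-L,\ldots,L$. Put $\mathcal H=(S_lH)_l$ and $\Omega=\mathcal H^T\mathcal H$. Let $\Omega^{ll'}$ be the $p\times p$ blocks of $\Omega^{-1}$, and let $J_l$ be the $n\times p$ blocks of $\mathcal H\Omega^{-1}$. Then
$$
H^TS_l^TJ_{l'}=1(l=l')I,
$$
and $\Pi=\sum_lS_lHJ_l^T$ is the projection onto the column space of $\mathcal H$. On $\{\chi>0\}$ we have $\|\Omega-I\|\le C\delta\le1/2$, so $\|J_l\|\le2$. Differentiation gives
$$
\begin{aligned}
dJ_k&=\sum_l\{(I-\Pi)S_l\,dH\,\Omega^{lk}-J_l\,dH^TS_l^TJ_k\},\\
d\Pi&=\sum_l\{(I-\Pi)S_l\,dH\,J_l^T+J_l\,dH^TS_l^T(I-\Pi)\}.
\end{aligned}
$$
The linear maps $dH\mapsto F\,dH\,F'$ and $dH\mapsto F\,dH^TF'$ have traces ${\rm tr}(F){\rm tr}(F')$ and ${\rm tr}(F^TF')$. Put $\theta_l={\rm tr}\{(I-\Pi)S_l\}$. For constant matrices $Y$ and $W$ we obtain
$$
{\rm div}(J_kY)=\sum_l\{\theta_l{\rm tr}(\Omega^{lk}Y)-{\rm tr}(J_l^TS_l^TJ_kY)\}, \tag{A1}
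$$
$$
-{\rm div}\{(I-\Pi)W\}=\sum_l\big[\theta_l{\rm tr}(J_l^TW)+{\rm tr}\{J_l^TS_l^T(I-\Pi)W\}\big]. \tag{A2}
$$

We expand these expressions in words. Let $r\ge2C_1$ be a number to be chosen in Lemma A5. Until then, $C$ does not depend on $r$, and $r\delta$ is assumed to be sufficiently small. We use three definitions.

- The *weight* of a series $\sum c\,w$ with nonrandom coefficients is $\sum|c|r^{|w|}$. If each term contains two words $w'$ and $w''$, the weight is $\sum|c|r^{|w'|+|w''|}$.
- A series is *regular of degree* $d$ if all its words have degree $d$, its constant term is bounded by $C$, and its other terms have weight at most $Cr\delta$. Products of regular series are regular, and their degrees add.
- A *remainder of degree* $d$ is a matrix $\sum c\,\tau(w')w''+\mathcal E_0$, where $\deg w'+\deg w''=d$ in each term and $\|\mathcal E_0\|\le C/(n\delta)$. Its weight is that of the sum.

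Note that $n\delta\ge p$. Each expansion below involves at most $C$ distinct letters and vectors, and holds on $\{\chi>0\}$ for any cutoff covering them.

The matrix $H^TRH=n^{-1}{\rm tr}(R)I+\delta g_R$ is regular, with the same degree as $R$. The blocks of $\Omega-I$ are
$$
N_{ll'}=\delta g_{S_l^TS_{l'}}-1(l=l')|l|n^{-1}I .
$$
By the Neumann series, $\Omega^{ll'}$ is regular of degree $l'-l$, and
$$
\Omega^{ll'}=1(l=l')I-N_{ll'}+(\text{a series of weight at most }Cr^2\delta^2). \tag{A3}
$$
Hence $J_l^TRH$ is regular of degree $d-l$ when $R$ has degree $d$ and $\|R\|\le1$. If also ${\rm tr}R=0$, then
$$
{\rm tr}\{(I-\Pi)R\}=-n\delta^2\tau(f),\qquad f=\sum_lJ_l^TRS_lH, \tag{A4}
$$
and $f$ is regular of degree $d$. This applies to $\theta_l$ for $l\ne0$, while $\theta_0=n\{1-(2L+1)\delta^2\}$.

**Lemma A3.** *For $1\le k\le L$ and a constant $p\times p$ matrix $Y$, the field $D_k(Y)=(n\delta)^{-1}J_{-k}Y$ satisfies*
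$$
\partial_{D_k(Y)}g_l=p^{-1}1(l=k)Y\quad(1\le l\le L),\qquad-{\rm div}\,D_k(Y)={\rm tr}\{(g_k+\mathcal E_k)^TY\}.
$$
*Here $\mathcal E_k$ is a remainder of degree $k$ and weight at most $Cr^2\delta$.*

*Proof.* For $1\le l\le L$ we have $H^TJ_{-k}=0$, $H^TS_lJ_{-k}=1(l=k)I$ and $J_{-k}^TS_lH=0$. Since $n\delta^2=p$, the first identity follows.

Now divide (A1), with $-k$ in place of $k$, by $n\delta$. By (A3), $(n\delta)^{-1}\theta_0\Omega^{0,-k}$ equals $-g_k^T$ plus a series of degree $-k$ and weight at most $Cr^2\delta$. For $l\ne0$, (A4) gives $(n\delta)^{-1}\theta_l\Omega^{l,-k}=-\delta\tau(f)\Omega^{l,-k}$, which has total degree $-k$ and weight at most $C\delta$. The remaining matrices have norm at most $C/(n\delta)$. Transposing gives the result. ∎

**Lemma A4.** *Let $g=g_R$ have degree $d$. There are fields $Z_{ab}$ $(a,b=1,\ldots,p)$, with $\partial_{Z_{ab}}M=0$, having the following properties.*

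(i) *We have $-{\rm div}\,Z_{ab}=(g+\mathcal E)_{ab}$, where $\mathcal E$ is a remainder of degree $d$ and weight at most $Cr^4\delta$. Moreover, $\|\sum_{a,b}y_a\beta_bZ_{ab}\|\le C|y||\beta|/(n\delta)$ for all vectors $y$ and $\beta$.*

(ii) *For each letter $g'=g_{R'}$ of degree $d'$,*
$$
p\,\partial_{Z_{ab}}g'=\sum c\,w'e_be_a^Tw''+\sum Fe_ae_b^TF', \tag{A5}
$$
*where $c,w',w'',F,F'$ do not depend on $(a,b)$. In the first sum, $\deg w'+\deg w''=d+d'$. That sum consists of a part with $|w'|,|w''|\le1$ and $\sum|c|\le C$, and a part of weight at most $Cr^3\delta$. The second sum has at most $C$ terms, with $\|F\|,\|F'\|\le C$.*

(iii) *The vector $p\,\partial_{Z_{ab}}v_t$ has the form (A5), with vectors $w''v_s$ in place of $w''$ and no restriction on degrees. The whole first sum has weight at most $Cr^2\delta$, and the second is bounded as in* (ii).

*Proof.* If $|d|\le L$, subtract the average of the $d$th diagonal to write $R=cS_d+2R_0$. Then $|c|\le1$, $\|R_0\|\le1$ and ${\rm tr}(S_l^TR_0)=0$ for all $|l|\le L$. If $|d|>L$, the matrix $R$ already has the last property. Since $g_{S_0}=0$, linearity reduces the construction to three cases.

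*Case 1:* ${\rm tr}(S_l^TR)=0$ for all $|l|\le L$. Take
$$
Z_{ab}=(n\delta)^{-1}(I-\Pi)RHe_be_a^T .
$$
This field leaves $g_1,\ldots,g_L$ unchanged, and hence leaves $M$ unchanged. By (A2) and the product rule, $-{\rm div}\,Z_{ab}$ is the $(a,b)$th entry of
$$
(n\delta)^{-1}\Big[\sum_l\theta_lJ_l^TRH-{\rm tr}\{(I-\Pi)R\}I+\sum_lJ_l^TS_l^T(I-\Pi)RH\Big].
$$
The assumption on $R$ gives $J_0^TRH=\delta\sum_l\Omega^{0l}g_{S_l^TR}$. By (A3), the term containing $\theta_0$ is therefore $g_R$ plus a series of degree $d$ and weight at most $Cr^2\delta$. By (A4), the other terms form a remainder of degree $d$ and weight at most $C\delta$.

*Case 2:* $R=S_k$ with $1\le k\le L$. If $k>m$, take $Z_{ab}=D_k(e_ae_b^T)$ and apply Lemma A3. If $k\le m$, take
$$
Z_{ab}=\frac p{mp-1}\sum_{l=1}^mD_l(Y_l),\qquad Y_l=1(l=k)Me_ae_b^T-g_ke_be_a^Tg_l . \tag{A6}
$$
The matrix $\sum_{l=1}^mY_lg_l^T=Me_ae_b^Tg_k^T-g_ke_be_a^TM$ is skew-symmetric. Hence $\partial_{Z_{ab}}M=0$ and $\sum_{l=1}^m{\rm tr}(g_l^TY_l)=0$. Direct differentiation, with $M=\sum_{l=1}^mg_lg_l^T$, gives
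$$
\sum_{l=1}^m\sum_{i,j}\frac{\partial(Y_l)_{ij}}{\partial(g_l)_{ij}}=\{(p+1)-(p+mp)\}(g_k)_{ab}=-(mp-1)(g_k)_{ab}.
$$
Lemma A3 and the product rule now give $-{\rm div}\,Z_{ab}=(g_k+\mathcal E)_{ab}$, where
$$
\mathcal E=\frac p{mp-1}\Big(M\mathcal E_k-\sum_{l=1}^mg_l\mathcal E_l^Tg_k\Big).
$$
This is a remainder of degree $k$ and weight at most $Cr^4\delta$.

*Case 3:* $R=S_{-k}$. Use the fields of Case 2 with $a$ and $b$ interchanged.

In every case, $n\delta Z_{ab}$ is a combination, with bounded coefficients, of at most $C$ terms $PY$. The factor $P$ is either $J_l$, to which we assign degree $l$, or $(I-\Pi)RH$, to which we assign degree $d$. The factor $Y$ has one of two forms:
$$
\begin{aligned}
Y&=w_1e_be_a^Tw_2,&&\deg P+\deg w_1+\deg w_2=d;\\
Y&=w_1e_ae_b^Tw_2,&&\deg P+\deg w_1+\deg w_2=-d.
\end{aligned}
$$
In both forms $|w_1|,|w_2|\le1$. This proves the norm bound in (i).

The contribution of $PY$ to $p\,\partial_{Z_{ab}}g'$ is $H^TR'PY+Y^TP^TR'H$. The matrices $H^TR'P$ and $P^TR'H$ are regular, of degrees $d'+\deg P$ and $d'-\deg P$. The terms containing $e_be_a^T$ thus have total degree $d+d'$. Separating the constant terms of these regular series proves (ii).

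The contribution to $p\,\partial_{Z_{ab}}v_t$ is $Y^TP^Te_t$. We have
$$
J_l^Te_t=\delta\sum_{l'}\Omega^{ll'}v_{t-l'}, \tag{A7}
$$
and $H^TR^Te_t=c\delta v_{t-d}$ with $|c|\le1$. Thus $P^Te_t$ is $\delta$ times a sum of at most $C$ vectors $fv_s$ with $f$ regular. This proves (iii). ∎

The next lemma is the main estimate. Put $\bar w=w$ if every letter of $w$ has norm at most $C_1$, and $\bar w=0$ otherwise. Similarly put $\bar z=z\,1(|z|\le C_1)$ for a vector $z$. Call a pair $(w,z)$ *admissible* if either $z=u_j$ and $\deg w\ne0$, or $z=v_t$ and $w$ is arbitrary.

**Lemma A5.** *There is a constant $r$ such that, for all $i$, all integers $q\ge1$ and all admissible $(w,z)$,*
$$
\|u_i^T\bar w\bar z\|_{2q}\le Cr^{|w|}(q/p)^{1/2}.
$$

*Proof.* Let $\psi$ be the supremum of $r^{-|w|}\|u_i^T\bar w\bar z\|_{2q}$ over $i$ and admissible pairs. Then $\psi\le C_1$, so we may assume $q\le p$.

If $(w'w'',z)$ is admissible, then either $\deg w'\ne0$ or $(w'',z)$ is admissible. Since $\tau(\bar w')=p^{-1}\sum_ju_j^T\bar w'u_j$, it follows that
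$$
\|\tau(\bar w')\,u_i^T\bar w''\bar z\|_{2q}\le C\psi\big(r^{|w'|}C_1^{|w''|}+C_1^{|w'|}r^{|w''|}\big). \tag{A8}
$$

Fix an admissible $(w,z)$, and write $y=u_i$ and $x=y^Twz$. If $w$ begins with $M$, the eigenvector equation gives
$$
\|y^T\bar w\bar z\|_{2q}\le C_1\psi r^{|w|-1}. \tag{A9}
$$
Otherwise, let $\chi$ cover the letters and vectors occurring in $x$ and in the expansions below. There are at most $C(|w|+1)$ of them. We construct a field $Z$, with $\partial_ZM=0$, such that on $\{\chi>0\}$
$$
{\rm div}\,Z=-x+\xi,\qquad\|Z\|\le CC_1^{|w|}/(n\delta),
$$
where
$$
\|\chi\xi\|_{2q}\le Cr^{|w|}\{(r^{-1}+r^3\delta)\psi+p^{-1}\}. \tag{A10}
$$

If $w$ is empty, then $z=v_t$. Take $Z=(n\delta)^{-1}(I-\Pi)e_ty^T$. By (A2) and (A7),
$$
-{\rm div}\,Z=\sum_{l,l'}n^{-1}\theta_l\,y^T\Omega^{ll'}v_{t-l'}+O(p^{-1}).
$$
By (A3) and (A4), the sum equals $x$ plus a series $\sum c\,\tau(w')y^Tw''v_s$ of weight at most $Cr\delta$. Now (A8) gives (A10).

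If $w=gw_0$ with $g=g_R$, put $\beta=w_0z$ and $Z=\sum_{a,b}y_a\beta_bZ_{ab}$, using Lemma A4. Then
$$
\xi=-y^T\mathcal Ew_0z+\sum_{a,b}y_ae_b^T\partial_{Z_{ab}}\beta .
$$
By Lemma A4(i) and (A8), the first term contributes at most $Cr^{|w|}(r^3\delta\psi+p^{-1})$ to $\|\chi\xi\|_{2q}$.

In the second term, the letters $M$ and the vectors $u_j$ contribute nothing. By (A5), each factorization $w_0=w_1g'w_2$ with $g'=g_{R'}$ contributes
$$
\sum c\,\tau(w_1w')\,y^Tw''w_2z+p^{-1}\sum(w_1Fy)^TF'w_2z . \tag{A11}
$$
The total degree in the first sum is $\deg w$, so (A8) applies. After multiplication by $\chi$, that sum has $L_{2q}$-norm at most
$$
C(r+r^3\delta)\psi\big(r^{|w_1|}C_1^{|w_2|}+C_1^{|w_1|}r^{|w_2|}\big).
$$
Since $|w_1|+|w_2|=|w|-2$ and $r\ge2C_1$, the sum of these bounds over all factorizations is at most $C(r+r^3\delta)\psi r^{|w|-2}$. The second sums in (A11) total at most $C|w|C_1^{|w|}/p\le Cr^{|w|}/p$. If $z=v_t$, its derivative contributes at most $Cr^{|w|}(r\delta\psi+p^{-1})$, by Lemma A4(iii) and the same calculation. This proves (A10).

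Apply Lemma A2 with $F=\chi^{2q}x^{2q-1}$ to obtain
$$
E(\chi x)^{2q}=E\{(\chi x)^{2q-1}(\chi\xi+2q\,\partial_Z\chi)\}+(2q-1)E\{(\chi x)^{2q-2}\chi^2\partial_Zx\}.
$$
The derivative along $Z$ of any $g_R$ or $v_t$ has norm at most $2\|Z\|/\delta$. Hence $|\partial_Z\chi|\le Cr^{|w|}/p$ and $\chi^2|\partial_Zx|\le Cr^{2|w|}/p$. Hölder's inequality and $q\le p$ give
$$
\|\chi x\|_{2q}\le\|\chi\xi\|_{2q}+Cr^{|w|}(q/p)^{1/2}.
$$
By Lemma A1, the event $\{\chi<1\}$ contributes to $\|y^T\bar w\bar z\|_{2q}$ at most
$$
C_1^{|w|+1}\{C(|w|+1)e^{-p}\}^{1/(2q)}\le Cr^{|w|}(q/p)^{1/2}.
$$
Combining these bounds with (A9) and (A10), and taking the supremum, we find
$$
\psi\le C(r^{-1}+r^3\delta)\psi+C(q/p)^{1/2}.
$$
Choose $r$ large, and then $c_0$ small, so that the coefficient of $\psi$ on the right is at most $1/2$. Since $\psi$ is finite, the lemma follows. ∎

From now on $r$ is fixed and is absorbed into $C$.

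### A.2. Proof of Proposition 1

Write $\nu=(k,i,j)$, $\sigma_\nu=\sigma_{ki}$, $\omega_\nu=\omega_{ki}$ and $W_\nu=\sigma_\nu\zeta_\nu$. Let $Z_{ab}$ be the fields of Lemma A4 for $g_k$, and put
$$
Z_\nu=p^{1/2}\sum_{a,b}(u_i)_a(u_j)_bZ_{ab}.
$$
Take a cutoff covering the boundedly many letters involved. Then ${\rm pr}(\chi<1)\le Ce^{-p}$ and $|\partial_{Z_\nu}\chi|\le Cp^{-1/2}$. Define $\xi_\nu$ and $\Delta_{\nu\mu}$ by
$$
-{\rm div}\,Z_\nu=B_\nu+\xi_\nu,\qquad\partial_{Z_\nu}B_\mu=\sigma_\nu^2\,1(\nu=\mu)+\Delta_{\nu\mu}. \tag{A12}
$$

Let $\mu=(l,i',j')$. By Lemma A3 and (A6), $\Delta_{\nu\mu}=0$ unless $k,l\le m$, in which case
$$
\Delta_{\nu\mu}=\frac{\sigma_i^2\,1(\nu=\mu)-B_{ki'j}B_{lij'}}{mp-1}.
$$
Lemma A5 with $q=\lceil\log p\rceil$ gives $E(\chi|B|_\infty^2)\le C\log p$. Hence $E(\chi|\Delta|_\infty)\le Cp^{-1}\log p$.

Next, $\xi_\nu=p^{1/2}u_i^T\mathcal Eu_j$, where $\mathcal E$ is a remainder of degree $k\ne0$. By (A8) and Lemma A5,
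$$
\|1(\chi>0)\xi_\nu\|_{2q}\le C\delta q^{1/2}+Cn^{-1/2}\le C\delta q^{1/2}.
$$
Put $\vartheta_n=C'\delta(\log p)^{1/2}$, with $C'$ sufficiently large. The inequality $(y-\vartheta_n)_+\le y^{2q}/\vartheta_n^{2q-1}$ for $y\ge0$ then gives
$$
E\{\chi(|\xi|_\infty-\vartheta_n)_+\}\le Cp^{-1}.
$$

Let $\beta=p^{1/4}$ and $\Psi(y)=\beta^{-1}\log\sum_\nu2\cosh(\beta\omega_\nu y_\nu)$. This function satisfies
$$
0\le\Psi(y)-\max_\nu\omega_\nu|y_\nu|\le Cp^{-1/8},\qquad\sum_\nu|\partial_\nu\Psi|\le4,\qquad\sum_{\nu,\mu}|\partial_{\nu\mu}\Psi|\le C\beta .
$$
Let $h$ be smooth and nondecreasing, equal to zero below $x$ and to one above $x+p^{-1/8}$, with $h'\le Cp^{1/8}$ and $|h''|\le Cp^{1/4}$. For real $\vartheta$ and $0\le s\le1$, put
$$
F_s(y)=h\{\Psi(y)-s\vartheta\},\qquad\varphi(s)=E\big[\chi F_s\{sB+(1-s^2)^{1/2}W\}\big].
$$
Differentiate $\varphi$. Apply Gaussian integration by parts to the terms containing $W_\nu$. Apply Lemma A2 and (A12), conditionally on $M$ and $\zeta$, to those containing $B_\nu$. The terms $s\sigma_\nu^2\partial_{\nu\nu}F_s$ cancel, leaving
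$$
\varphi'(s)=-E\Big\{\chi h'\Big(\vartheta+\sum_\nu\xi_\nu\partial_\nu\Psi\Big)\Big\}+sE\Big(\chi\sum_{\nu,\mu}\Delta_{\nu\mu}\partial_{\nu\mu}F_s\Big)+E\Big(\sum_\nu\partial_\nu F_s\,\partial_{Z_\nu}\chi\Big). \tag{A13}
$$
The last two terms are $O(p^{-5/8}\log p)$ and $O(p^{-3/8})$. Since $h'\ge0$, the first is at most $Cp^{-7/8}$ when $\vartheta=4\vartheta_n$, and at least $-Cp^{-7/8}$ when $\vartheta=-4\vartheta_n$. Integrating over $s$ and removing the cutoff gives, uniformly in $x$,
$$
Eh\{\Psi(B)-4\vartheta_n\}-o(1)\le Eh\{\Psi(W)\}\le Eh\{\Psi(B)+4\vartheta_n\}+o(1).
$$
The proposition follows from the properties of $h$ and $\Psi$. ∎

### A.3. Proof of Theorem 1

Let $\mu_m$ be the Marchenko–Pastur law, with density
$$
\frac m{2\pi y}\big[(\kappa^2-y)\{y-(1-m^{-1/2})^2\}\big]_+^{1/2},
$$
and define $\gamma_i$ in its support by $\mu_m\{[\gamma_i,\infty)\}=i/p$. We first show that, with probability tending to one,
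$$
\max_{i\le p/2}|\sigma_i-\gamma_i^{1/2}|\le C(\delta+p^{-1/8}),\qquad\sigma_p\ge1-m^{-1/2}-C\delta-o(1). \tag{A14}
$$

Let $W$ be a $p\times mp$ matrix of independent $N(0,1)$ variables. We use two known facts about the ordered eigenvalues of $WW^T/(mp)$. With probability tending to one, the $i$th largest differs from $\gamma_i$ by at most $p^{-1/2}$ for all $i\le p/2$ (Bloemendal et al., 2014, Theorem 2.10). The smallest converges in probability to $(1-m^{-1/2})^2$ when $m\ge2$ (Silverstein, 1985). For $m=1$ the second bound in (A14) is trivial.

Repeat the derivation of (A13), now with $B=p^{1/2}(g_1,\ldots,g_m)$, with this $W$, and with the fields $p^{1/2}D_k(e_ae_b^T)$. No conditioning on $M$ is needed. By Lemma A3, (A12) holds with $\sigma_\nu=1$, $\Delta=0$ and $\xi=p^{1/2}(\mathcal E_1,\ldots,\mathcal E_m)$.

Take $\Psi(B)=f(p^{-1/2}B)$, where $f$ is 1-Lipschitz in the operator norm. By mollification we may assume that $f$ is smooth. On $\{\chi>0\}$ we have $|\sum_\nu\xi_\nu\partial_\nu\Psi|\le C\delta$. Also $\sum_\nu|\partial_\nu\Psi|\le Cp^{1/2}$, and $\partial_{Z_\nu}\chi=0$ almost everywhere on $\{\chi=1\}$. The last term of (A13) is therefore $O(p^{1/8}e^{-p})$. Taking $\vartheta=C\delta$ gives
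$$
{\rm pr}\{f(g_1,\ldots,g_m)>x+C\delta+Cp^{-1/8}\}\le{\rm pr}\{f(p^{-1/2}W)>x\}+o(1).
$$
The singular values $s_i$ are 1-Lipschitz, and those of $(g_1,\ldots,g_m)$ are $m^{1/2}\sigma_i$. The choices $f=\max_{i\le p/2}|s_i-(m\gamma_i)^{1/2}|$ and $f=-s_p$ prove (A14).

Now take $\omega_{ki}=1$ in Proposition 1. By (A14),
$$
V\le\{\kappa+C\delta+o_p(1)\}(4\log p)^{1/2}.
$$
For fixed $a\in(0,1/2)$, restrict the maximum to $k=1$ and $i\le ap$. This leaves about $ap^2$ independent normal variables, so
$$
V\ge\{\gamma_{\lfloor ap\rfloor}^{1/2}-C\delta-o_p(1)\}(4\log p)^{1/2}.
$$
Letting $a\to0$ and applying Proposition 1 proves (i).

For (ii), put $z=4\log p-4\log\log p+x$, and let
$$
\bar F(y)={\rm pr}(\zeta_{111}^2>y)\sim\{2/(\pi y)\}^{1/2}e^{-y/2},\qquad y\to\infty .
$$
Given $M$, the events $\sigma_\nu^2\zeta_\nu^2>\kappa^2z$ are independent, with probabilities $\bar F(\kappa^2z/\sigma_\nu^2)$. We work on the event (A14), where these probabilities tend to zero uniformly. It suffices to show that their sum tends to $\Lambda e^{-x/2}$.

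For $k>m$ or $i>p/2$, the ratio $\sigma_\nu/\kappa$ is bounded above by a constant less than one, so these terms total $o(1)$. In the other terms, $\sigma_i^2$ may be replaced by $\gamma_i$ with relative error $o(1)$, because $z(\delta+p^{-1/8})\to0$. By monotonicity, replacing the sum over quantiles by an integral costs at most $Cp\bar F(z)=o(1)$. The sum is therefore
$$
\{1+o(1)\}\min(K,m)\,p^2\int\bar F(\kappa^2z/y)\,\mu_m(dy)+o(1).
$$
With $y=\kappa^2(1-s)$, the density of $s$ is asymptotic to $\pi^{-1}m^{3/4}\kappa s^{1/2}$ as $s\downarrow0$. By Laplace's method, the integral is asymptotic to
$$
\Big(\frac2{\pi z}\Big)^{1/2}e^{-z/2}\,\frac{m^{3/4}\kappa}\pi\int_0^\infty s^{1/2}e^{-zs/2}\,ds=\frac{2m^{3/4}\kappa}\pi\,z^{-2}e^{-z/2}.
$$
Since $p^2z^{-2}e^{-z/2}\to e^{-x/2}/16$, we obtain ${\rm pr}(V^2\le\kappa^2z)\to\exp(-\Lambda e^{-x/2})$. Finally $d_n(\log p)^{1/2}\to0$, so shifting the threshold $\kappa z^{1/2}$ by $d_n$ changes $x$ by $o(1)$. Proposition 1 completes the proof. ∎

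### A.4. Proof of Theorem 2

The first assertion follows from Theorem 1(i), because $\kappa>1$ and $c_0$ is small. For the second, we bound the bootstrap variances.

We first show that, with probability tending to one,
$$
\max_{i,t}|\varepsilon^*_{i,t}|\le\ell_n=C(\log n)^{1/2}. \tag{A15}
$$
Note that $\varepsilon^*_{i,t}=p^{1/2}u_i^Tv_t$. If $p\ge2\log n$, Lemma A1 shows that $\bar v_t=v_t$ for all $t$, with probability tending to one. Then (A15) follows from Lemma A5, with $w$ empty and $q=\lceil\log n\rceil$, by Markov's inequality and a union bound. If $p<2\log n$, it follows from $|\varepsilon^*_{i,t}|\le\|\widehat\Sigma(0)^{-1/2}\|\,|\varepsilon_t|$ and the chi-squared tail.

We also have $\varepsilon^*_{i,t}=y_i^T\varepsilon_t$, where $y_i=\widehat\Sigma(0)^{-1/2}u_i$. By the proof of Lemma A1, all $y_i$ lie in the ball of radius $1+C\delta$, with probability tending to one.

Let $[x]$ denote $x$ clipped to the interval $[-\ell_n,\ell_n]$. For nonrandom $y,y'$ in that ball and $k\le K$, put
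$$
f_t=[y^T\varepsilon_{t+k}]\,[y'^T\varepsilon_t],\qquad f=(f_1,\ldots,f_{\tilde n})^T,\qquad s_k(y,y')=\tilde n^{-1/2}|\Theta^{1/2}f| .
$$
Clipping is an odd function, so $E(f_sf_t)=0$ for $s\ne t$. Since $\Theta$ has unit diagonal, $Es_k(y,y')\le(1+C\delta)^2$.

Condition 3 gives $\|\Theta\|\le Cb_n$. Hence $s_k(y,y')$ is a Lipschitz function of $X$ in the Frobenius norm, with constant $C\ell_n(b_n/n)^{1/2}$. By Gaussian concentration, for each $a>0$,
$$
{\rm pr}\{s_k(y,y')>(1+C\delta)^2+a\}\le\exp\{-a^2n/(Cb_n\log n)\}.
$$
An $n^{-1}$-net of pairs $(y,y')$ has at most $(Cn)^{2p}$ points, so the union bound tends to zero under Condition 3. On the event $\|X\|\le2n^{1/2}$, passing to the net changes $s_k$ by at most $C\ell_nb_n^{1/2}/n=o(1)$. Thus $\sup s_k(y,y')\le1+o_p(1)$.

On the event (A15), the conditional standard deviation of $G_{kij}$ is $s_k(y_i,y_j)$. The normal tail bound gives
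$$
\widehat{\rm cv}_\alpha\le\{1+o_p(1)\}\{2\log(2Kp^2/\alpha)\}^{1/2}.
$$
The first assertion of the theorem now applies. ∎

### A.5. Proof of Theorem 3

The first assertion follows from Theorem 1(ii). For the second, $1-m^{-1/2}>1/4$ when $m\ge2$, so (A14) gives ${\rm pr}(\sigma_p>1/4)\to1$. Apply Proposition 1 with $\omega_{ki}=\min(4,\sigma_{ki}^{-1})$. With probability tending to one, $T=\widetilde T_n$ and $V=|\zeta|_\infty$.

By definition, ${\rm pr}(|\zeta|_\infty>\widetilde{\rm cv}_\alpha)=\alpha$. Since $d_n\widetilde{\rm cv}_\alpha\to0$, shifting this threshold by $d_n$ multiplies each normal tail probability by $1+o(1)$. The result follows. ∎

### A.6. Proof of Theorem 4

For (i), invariance allows us to take $A$ to be Haar orthogonal, and to take $\Sigma=I$ under the null hypothesis. Given the first column $v$ of $A$, the data are Gaussian with covariance matrix $I+R\otimes vv^T$, where $R=\varrho_n(S_1+S_1^T)$ and $\|R\|\le1/2$. Let $\mathcal L_v$ be the likelihood ratio with respect to $N(0,I)$. A Gaussian integral gives
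$$
E_0(\mathcal L_v\mathcal L_{v'})=\det\{I_n-(v^Tv')^2R^2\}^{-1/2}\le\exp\{2n\varrho_n^2(v^Tv')^2\}.
$$
For independent uniform unit vectors $v$ and $v'$, the even moments of $v^Tv'$ are bounded by those of $N(0,1/p)$. The averaged likelihood ratio therefore has second moment at most $(1-4n\varrho_n^2/p)^{-1/2}$, which tends to one. Hence the total variation distance between the mixture and the null law tends to zero.

For (ii), take $A=I$. For unit vectors $y$ and $y'$, the variable $y^T\widehat\Sigma(k)y'$ is a quadratic form in the Gaussian vector $(Xy,Xy')$, whose covariance matrix has bounded norm. The argument of Lemma A1 gives
$$
\|A_k-1(k=1)\varrho_ne_1e_1^T\|=O_p(\delta)=o_p(\varrho_n)\qquad(k=1,\ldots,m).
$$
Thus $\|pM/(n\varrho_n^2)-e_1e_1^T\|=o_p(1)$, and so $|u_1^Te_1|\to1$ in probability. It follows that
$$
B_{111}=\{1+o_p(1)\}n^{1/2}\varrho_n,\qquad B_{111}/\sigma_1=\{1+o_p(1)\}(mp)^{1/2}.
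$$
Both quantities are at least of order $p^{1/2}$, whereas both critical values are of order $(\log p)^{1/2}$. ∎
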